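# A Logarithmic Lower Bound on the Mean Error of iPolicy for Lipschitz Systems in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the iPolicy algorithm of Zhao, Jha, Wang and Zhu can approach the Kruzhkov-transformed minimal time function. We consider $l$-Lipschitz dynamics in dimension $n\ge4$, with a ball as the goal and no obstacles or active state constraints, and we measure the error in $L^1$. For every $\alpha>1/(2(n-3)l)$ we construct a control-affine system on which the error after $k$ samples eventually exceeds $(\log k)^{-\alpha}$. The same bound holds in the worst case for every algorithm that evaluates the dynamics at $k$ states. The exponent is exact for systems whose largest and smallest speeds at each state have a uniformly bounded ratio, a class that contains our example. On this class, iPolicy with polynomially decreasing resolutions attains every smaller exponent. Without the condition on speeds, it attains every exponent below $1/(2(n-1)l)$.

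## I. Introduction

A feedback motion planner must tell a robot what to do at every state. Planners based on dynamic programming therefore estimate the minimal time to the goal over the whole state space. The iPolicy algorithm [1] does this incrementally, by adding random samples to a set-valued discretization and updating their values asynchronously. Its guarantee is very general. The dynamics need only be Lipschitz with convex velocity sets, and no controllability is required.

That guarantee is qualitative: the transformed estimates converge outside a set of small measure. It does not say how many samples a given accuracy requires. The spatial and temporal resolutions can both decrease like powers of the number of samples, so one might expect the mean error to do the same, at least in an empty environment. We show that it need not, and that changing the algorithm does not help.

**Contributions.** We work without obstacles or active state constraints, and with a ball as the goal. For dimension $n\ge4$ and Lipschitz constant $l$, put

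$$\alpha^*=\frac1{2(n-3)l}.$$

- For each $\alpha>\alpha^*$, we construct one system on which the $L^1$ error of iPolicy is at least $(\log k)^{-\alpha}$ for all large $k$, under every admissible tuning.
- We prove the same worst-case bound for all adaptive randomized algorithms that evaluate the dynamics at $k$ states.
- We prove that iPolicy with polynomially decreasing resolutions attains every exponent below $\alpha^*$ on systems with bounded speed ratio. For general systems the same holds with $n-1$ in place of $n-3$.

On the class with bounded speed ratio, the worst-case number of evaluations needed for error $\varepsilon$ is therefore $\exp(\varepsilon^{-2(n-3)l+o(1)})$.

**Organization.** Section II reviews earlier work and Section III fixes notation. Section IV states the problem. Section V recalls the algorithm and states the theorems, which are proved in Section VI. Sections VII and VIII discuss the results and the remaining questions. The appendix proves a preliminary lemma about the iterates.

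## II. Related Work

The discretization in iPolicy is due to Cardaliaguet, Quincampoix and Saint-Pierre [2]. It was adapted to robot teams in [3] and to incremental sampling in [1], [4]. The rate estimate in [4] is relative to a sequence defined by the discrete fixed points, whose decay is not quantified. For a related set-oriented method, Grüne and Junge [5] obtain convergence when the discontinuities of the value function form a null set. Explicit error bounds for minimal time problems, such as [6], use additional regularity. We know of no earlier explicit $L^1$ rate under the assumptions used here.

Mean errors are governed by the boundaries of reachable sets. Cannarsa and Cardaliaguet [7] bound the perimeter for smooth nondegenerate systems, and boundary regularity and measure are studied in [8], [9]. We need estimates for merely Lipschitz dynamics, with the correct dependence on the time horizon.

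Chow and Tsitsiklis [10] prove lower bounds, polynomial in the inverse accuracy, for discounted stochastic control. The closest lower bounds are those of Liu, Tabbara, Sibai and Mallada [11], [12]. They concern the recovery of a reachable set in Hausdorff distance from sampled endpoints, and in [11] the horizon $T$ enters through a factor $e^{nlT}$. Our oracle and loss are different, and our example requires a number of evaluations that is doubly exponential in $T$.

Three of our tools are classical. The passage from interior curves to volume bounds is the porosity method for John domains [13], [14]. Mapping a Cantor set onto a cube through a tree-like structure follows an idea of Kaufman [15]. Hiding a perturbation between queries is the standard argument of information-based complexity, used for example in [10].

## III. Notations and Notions

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball and $\mu$ for Lebesgue measure, in the dimension given by the context. Sums of sets are Minkowski sums. A set $\Omega$ is *$\delta$-dense* in $Y$ if $Y\subseteq\Omega+\delta\mathcal B$.

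The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters that are fixed in the statement being proved.

## IV. Problem Formulation

Consider the system $\dot x=f(x,u)$ with $x\in\mathcal X\subset\mathbb R^n$, $u\in\mathcal U$ and $n\ge3$.

**Assumption IV.1.**

- **(A1)** $\mathcal X$ is a compact box, and $\mathcal U$ is a nonempty compact subset of a Euclidean space.
- **(A2)** $f$ is continuous on $\mathbb R^n\times\mathcal U$, is $l$-Lipschitz in $x$, and satisfies $\|f\|\le M$.
- **(A3)** Each velocity set $f(x,\mathcal U)$ is convex.
- **(A4)** There are no obstacles, no trajectory leaves $\mathcal X$, and $\mathcal X_{\rm goal}\subseteq\mathcal X$ is a closed ball of positive radius.

These conditions imply the assumptions on the system in [1]. Condition (A4) ensures that slow convergence cannot be blamed on the environment. The next assumption will be invoked explicitly where needed. It holds for vehicles that cannot brake, such as the Dubins car.

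**Assumption IV.2 (bounded speed ratio).** There is $\nu\in(0,1]$ such that $\min_u\|f(x,u)\|\ge\nu\max_u\|f(x,u)\|$ for all $x$.

For $x\in\mathbb R^n$, let $T^*(x)\in[0,\infty]$ be the infimum, over measurable controls, of the time to reach the goal. Let $\Theta^*=1-e^{-T^*}$ be its Kruzhkov transform. We use two theorems of Filippov [16], both valid under (A1)–(A3). The infimum is attained when it is finite. Also, every absolutely continuous curve with $\dot x\in f(x,\mathcal U)$ almost everywhere is generated by a measurable control.

The *error* of an estimate $\Theta$ is $\int_{\mathcal X}|\Theta-\Theta^*|\,dx$.

For the lower bounds, fix $l,M>0$. Let $\mathcal S$ be the class of systems that satisfy both assumptions with the following data: $\nu=1/2$, $\mathcal X=[-4,4]^n$, $\mathcal X_{\rm goal}=(0,\dots,0,2)+\mathcal B$, and $\mathcal U$ the unit ball of $\mathbb R^{n-1}$.

## V. The iPolicy Algorithm and Its Convergence Rate

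### A. Algorithm statement

We recall iPolicy in untransformed time. Iteration $k$ draws an independent uniform sample from $\mathcal X+d_k\mathcal B$ and adds it to the finite set $V_{k-1}$ to form $V_k$. Define

$$\rho_k=2d_k+l\epsilon_k(d_k+M\epsilon_k),\qquad \mathcal G_k=\mathcal X_{\rm goal}+(M\epsilon_k+d_k)\mathcal B,$$

$$F_k(x)=\big(x+\epsilon_kf(x,\mathcal U)+\rho_k\mathcal B\big)\cap(\mathcal X+d_k\mathcal B)\cap V_k .$$

Samples in $\mathcal G_k$ have value $0$. Any other new sample starts at $\infty$. An update at $x\notin\mathcal G_k$ produces $\epsilon_k-d_k$ plus the least value over $F_k(x)$. The values it reads are either stored values or values computed in the same iteration by a recursion of depth $m_k$. Each sample in $\mathcal X+d_k\mathcal B$ is updated when it is inserted and at least once in every $P+1$ iterations. Our proofs apply whether or not the recursion stores its intermediate values.

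If $T_k$ denotes the stored values after iteration $k$, the estimate is

$$\tilde T_k(x)=\min\{T_k(y):y\in V_k,\ \|y-x\|\le d_k\}.$$

Let $E_k$ be the error of $1-e^{-\tilde T_k}$.

**Assumption V.1.**

- **(A5)** $d_k\ge B(\log|V_k|/|V_k|)^{1/n}$ for some $B>(\mu(\mathcal X)/\mu(\mathcal B))^{1/n}$.
- **(A6)** $\epsilon_k>d_k$, and both $\epsilon_k$ and $d_k/\epsilon_k$ decrease to $0$.
- **(A7)** $P$ is finite and $m_k\ge1$.

We call the resolutions *polynomial* if $\epsilon_k+d_k/\epsilon_k\le k^{-a}$ for some $a>0$ and all large $k$. An example is equality in (A5) with $\epsilon_k$ proportional to $d_k^{2/3}$, the power used in the experiments of [1].

### B. Performance limits and guarantee

**Theorem V.1.** Let $n\ge4$ and $\alpha>\alpha^*$. There is a control-affine system in $\mathcal S$ with the following property. Under any tuning that satisfies Assumption V.1, almost surely, for all large $k$,

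$$E_k\ge(\log k)^{-\alpha},$$

$$\mu\{x\in\mathcal X:\ T^*(x)=\infty,\ \tilde T_k(x)\le\alpha\log\log k\}\ge c(\log\log k)^{-2n}.$$

An *$N$-query algorithm* chooses $N$ states, adaptively and possibly at random. At each chosen state $x$ it receives the whole map $f(x,\cdot)$. It then outputs a measurable estimate. Its computation is unrestricted.

**Theorem V.2.** Let $n\ge4$ and $\alpha>\alpha^*$. For all large $N$, every $N$-query algorithm has expected error at least $(\log N)^{-\alpha}$ on some control-affine system in $\mathcal S$.

**Theorem V.3.** Suppose that Assumptions IV.1 and V.1 hold with polynomial resolutions. Let $\alpha>0$, and suppose that either

1. $2(n-1)l\alpha<1$, or
2. Assumption IV.2 holds and $2(n-3)l\alpha<1$.

Then, almost surely, $E_k\le(\log k)^{-\alpha}$ for all large $k$.

**Corollary V.1.** For $n\ge4$, the least worst-case expected error of an $N$-query algorithm over $\mathcal S$ is $(\log N)^{-\alpha^*+o(1)}$.

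## VI. Analysis

### A. Preliminaries

The following lemma, proved in the appendix, reduces the analysis to the sensitivity of $T^*$ to small displacements.

**Lemma VI.1.** Suppose that Assumptions IV.1 and V.1 hold, and fix $\alpha>0$. Almost surely, the following statements hold for all large $k$ and all $x\in\mathcal X$.

1. If $x'\in\mathcal X$, $\|x-x'\|\le1/k$ and $T^*(x')\le\log k$, then $\tilde T_k(x)\le T^*(x')$.
2. If the resolutions are polynomial and $\tilde T_k(x)\le\alpha\log\log k$, then some $x'\in\mathbb R^n$ satisfies $\|x-x'\|\le k^{-a/2}$ and $T^*(x')\le\tilde T_k(x)+k^{-a/2}$.

The index from which they hold depends on $f$ only through $l$ and $M$.

### B. A dense reachable set of small volume

In this subsection $q=n-2\ge2$, and points of $\mathbb R^{q+1}$ are written $x=(y,z)$ with $z\in\mathbb R$. Time runs away from the goal. The following lemma is the core of the example.

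**Lemma VI.2.** For each $\eta\in(0,1/10)$ there is a constant $C$ with the following property. Let $T\ge1$, let $0<\delta\le1/C$, and let $\varphi:\mathbb R^q\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$. Then there is a field $v(t,x,u)$, affine in $u\in[-1,1]$, such that:

- **(a)** $v$ is $(1+2\eta)$-Lipschitz in $x$, $C$-Lipschitz in $t$ and bounded by $C$. It vanishes unless $0\le t\le T+C$ and $\|x\|\le C$.
- **(b)** The set $\Omega$ reached at time $T+C$ from $\{z\ge\varphi(y)\}$ is $C\delta$-dense in $[0,1]^{q+1}$.
- **(c)** $\mu(\Omega\cap[0,1]^{q+1})\le Ce^{-2(q-1)T}\log(1/\delta)$.

*Proof.* We first describe a sequence of operations on sets, and then realize it by a field.

*Step 1: cells and anchors.* Let $\lambda=2^{-(q+1)}\le1/8$. Let $\mathcal C$ be the set of nonnegative reals that have an expansion in base $1/\lambda$ with only even digits. For $j\in\mathbb Z$, let $\mathcal C_j$ consist of the finite sums $\sum_{i\le j}a_i\lambda^i$ with even digits $a_i$. Write $D(t)=\operatorname{dist}(t,\mathcal C)$ for a scalar and $D(y)=\max_iD(y_i)$ for a vector.

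For $b\in\mathcal C_j$, call $[b-\lambda^j/4,\ b+\lambda^j]$ a *cell of level $j$*, and call its left endpoint an *anchor of level $j$*. Distinct points of $\mathcal C_j$ are at least $2\lambda^j$ apart. So the cells of one level are disjoint, and each lies in a cell of the preceding level. The points of $\mathcal C$ in the cell at $b$ lie in $[b,\ b+\lambda^j-\lambda^{j+1}]$. Hence

$$D(t)\le\lambda^{j+1}\ \Longrightarrow\ t\text{ lies in a cell of level }j.\tag{1}$$

Inspecting the gaps of $\mathcal C$ also gives

$$D(t)=b-t\ \text{ on }[b-\lambda^j/2,\ b],\qquad D\le\lambda^j/7\ \text{ on }[b,\ b+\lambda^j].\tag{2}$$

Define a continuous map $r_j:\mathbb R\to\mathbb R$ as follows. It collapses each cell of level $j$ to its anchor, it is linear on each interval $[b+\lambda^j,\ b+\frac32\lambda^j]$, and it is the identity elsewhere. For real $\theta$, define $r_\theta$ by linear interpolation in the index.

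The maps $r_\theta$ are nondecreasing and $4$-Lipschitz, and they move points by at most $C\lambda^\theta$. Each interval that $r_j$ modifies lies inside a cell of every smaller level and avoids that cell's anchor. Consequently,

$$r_\theta\text{ maps each cell of level at most }\theta\text{ into itself and fixes its anchor.}\tag{3}$$

*Step 2: alignment.* Call a point of $\mathbb R^{q+1}$ *$(j,\theta)$-aligned* if every coordinate is within $\theta\lambda^j$ of a cell of level $j$, and at least $q$ coordinates are within $\theta\lambda^j$ of an anchor of level $j$ or $j+1$.

For $s>0$, write

$$\log_\lambda s-2=j+\frac{i-1+\vartheta}{q},\qquad j\in\mathbb Z,\quad i\in\{1,\dots,q\},\quad0\le\vartheta<1.\tag{4}$$

Let $H_s:\mathbb R^q\to\mathbb R^q$ apply $r_{j+1}$ to the coordinates before the $i$th, $r_{j+\vartheta}$ to the $i$th, and $r_j$ to those after it. For $s\le0$, let $H_s$ be the identity. Since $\lambda^j$ is comparable to $s$, the map $(s,y)\mapsto H_sy$ is Lipschitz.

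Let $S_s\subset\mathbb R^q$ be the set of points whose coordinates before the $i$th are anchors of level $j+1$, whose $i$th coordinate lies in a cell of level $j$, and whose later coordinates are anchors of level $j$. The index of the map applied to any given coordinate is nonincreasing in $s$. So (3) and the nesting of cells give

$$H_{s'}(S_s)\subseteq S_{\max\{s,s'\}}\qquad(s>0,\ s'\ge0).\tag{5}$$

Put $\kappa=\eta\lambda/64$. Define a continuous function $\phi$ on $(0,\infty)$ which, for each $j$, equals $j+1$ on $[\lambda^{j+1}/4,\ (\frac14-\kappa)\lambda^j]$ and decreases linearly to $j$ on $[(\frac14-\kappa)\lambda^j,\ \lambda^j/4]$. Set

$$G_1(y,z)=(H_zy,\ z),\qquad G_2(y,z)=(H_{D(z)}y,\ z),\qquad G_3(y,z)=(y,\ r_{\phi(D(y))}(z)),$$

where $G_3$ is the identity when $D(y)=0$. All three maps are Lipschitz and satisfy $\|G(x)-x\|\le C\|x\|$.

The *alignment* starts from a point with $z\ge D(y)+\delta$. It applies $G_1$, replaces $z$ by any $z'$ with $|z'-z|\le1$, and then applies $G_2$ and $G_3$.

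**Claim VI.1.** Let $s=\max\{z,D(z')\}$ and let $j$ be given by (4). The result of the alignment is $(j,\kappa)$-aligned, and $j\le\log_\lambda\delta$.

*Proof.* The bound on $j$ follows from $s\ge\delta$. By (1) and (3), $H_zy\in S_z$. By (5), the point after $G_2$ has the form $(y',z')$ with $y'\in S_s$. By (1), $z'$ lies in a cell of level $j+1$.

Since $q\ge2$, at least one coordinate of $y'$ is an anchor. So (2) gives $\lambda^{j+1}/4\le D(y')\le\lambda^j/4$. There are two cases.

- If $\phi(D(y'))$ is an integer, it equals $j$ or $j+1$. Then $G_3$ sends $z'$ to an anchor of that level.
- Otherwise $(\frac14-\kappa)\lambda^j<D(y')<\lambda^j/4$. No anchor has such a value of $D$, so the maximum is attained at the coordinate $y'_i$. By (2), $y'_i$ is within $\kappa\lambda^j$ of an anchor of level $j$.

In either case we have one suitable coordinate in addition to the $q-1$ anchors in $y'$. By (3), all coordinates remain in cells of level $j$. ∎

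To make the three maps invertible, replace each $G$ by $(1-\varepsilon)G+\varepsilon\,\mathrm{id}$. During the alignment each map moves the point by at most $C\lambda^j$, and the Lipschitz constants do not depend on $\varepsilon$. The result therefore changes by at most $C\varepsilon\lambda^j$. Fix $\varepsilon>0$, depending only on $q$ and $\eta$, so that the result is always $(j,2\kappa)$-aligned.

*Step 3: thinning.* Define $W:\mathbb R\to\mathbb R$ as follows. Near an anchor $a$ of level $j$, put

$$W(t)=-2(t-a)\qquad\text{for }|t-a|\le\eta\lambda^j/32,$$

and let $W$ return linearly to $0$ at $|t-a|=\lambda^j/8$. By (2), these intervals are disjoint over all anchors of all levels. Put $W=0$ elsewhere.

Then $W$ is Lipschitz and $-2\le W'\le\eta$ almost everywhere. Its flow, forward or backward, moves a point $t$ by at most $D(t)\le|t|$.

Apply this flow to every coordinate for time $T$. Consider a $(j,2\kappa)$-aligned point. Since $2\kappa\lambda^j=\eta\lambda^{j+1}/32$, at least $q$ of its coordinates end within $e^{-2T}\lambda^j$ of their anchors. The remaining coordinate stays within $\lambda^j$ of its cell. So the point ends within $Ce^{-2T}\lambda^j$ of an axis-parallel segment of length $4\lambda^j$. At most $C$ such segments are needed for each product of $q+1$ cells of level $j$.

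*Step 4: projection.* Let $\mathcal C'=\mathcal C\cap[0,1]$. If $z=\sum_{j\ge1}a_j\lambda^j\in\mathcal C'$, then each $a_j/2$ has $q$ binary digits $b_{j1},\dots,b_{jq}$. Define $h_i(z)=\sum_jb_{ji}\lambda^j$.

Two points of $\mathcal C'$ whose digits first differ in position $j$ are at least $\lambda^j$ apart, while their values of $h_i$ differ by at most $2\lambda^j$. Thus $h$ extends to a bounded Lipschitz map $\mathbb R\to\mathbb R^q$. Every digit is an even digit plus $0$ or $1$. Hence

$$\pi(y,z)=y+h(z)\quad\text{maps }(\mathcal C')^{q+1}\text{ onto }[0,1]^q.$$

The last two operations replace $y$ by $y+h(z)$ and then change $z$ by any amount in $[-2,2]$. Let $\Omega$ be the set obtained from $\{z\ge D(y)+\delta\}$ by Steps 2–4.

To prove (b), start from $(y,\delta)$ with $y\in(\mathcal C')^q$, and choose $z'\in\mathcal C'$ in the alignment. The three maps and the thinning move the point by $O(\delta)$ in total. So after Step 3 the set is $C\delta$-dense in $(\mathcal C')^{q+1}$. Step 4 then gives (b).

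To prove (c), note that a point of $\Omega\cap[0,1]^{q+1}$ comes from a thinned point in a fixed bounded region. Its level $j$ is at least $-C$, because one of its coordinates has $|t|\ge D(t)\ge\lambda^{j+1}/8$. For each $j$, at most $C2^{q(q+1)j}=C\lambda^{-qj}$ products of cells are relevant.

The image under $\pi$ of one thickened segment is covered by $Ce^{2T}$ balls of radius $Ce^{-2T}\lambda^j$. Its $q$-dimensional measure is thus at most $Ce^{-2(q-1)T}\lambda^{qj}$. Summing over the segments and over $-C\le j\le\log_\lambda\delta$ proves (c).

*Step 5: realization.* Each map $G$ of Step 2 leaves some coordinates unchanged. Every other output coordinate is nondecreasing in the corresponding input coordinate, and otherwise depends only on the unchanged ones. Hence the maps $G^t=(1-t)\,\mathrm{id}+tG$, for $0\le t\le1-\varepsilon$, are uniformly bi-Lipschitz homeomorphisms. They form the flow of the field $(G-\mathrm{id})\circ(G^t)^{-1}$. This field is Lipschitz in $x$, and both it and its time derivative are bounded by $C\|x\|$.

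Now run four stages.

1. For unit time, use $\dot y=0$ and $\dot z=e^{-T}(D(e^Ty)+\delta)-\varphi(y)$. This produces the set $e^{-T}\{z\ge D(y)+\delta\}$.
2. Perform the alignment at scale $e^{-T}$. Use the fields above, conjugated by this dilation, and use $\dot z=e^{-T}u$ for the choice of $z'$.
3. For $0\le t\le T$, use
$$\dot x_i=x_i+e^{t-T}W(e^{T-t}x_i),\qquad i=1,\dots,q+1.\tag{6}$$
The variables $e^{T-t}x_i$ follow the flow of $W$. This stage therefore performs the thinning and restores the unit scale.
4. Use $\dot y=h(z)$ for unit time, and then $\dot z=2u$ for unit time.

The derivative of (6) in $x_i$ lies in $[-1,1+\eta]$, so that field is $(1+\eta)$-Lipschitz. The other stages have durations and Lipschitz constants bounded independently of $T$, $\delta$ and $\varphi$. Slow them down by a constant factor to make them $1$-Lipschitz.

Start and stop each constituent flow with a time change whose derivative is Lipschitz, is at most $1$, and vanishes at both ends. The total duration is at most $T+C$. The resulting field and its time derivative are bounded by $C(1+\|x\|)$.

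Every trajectory ending in $[-1,2]^{q+1}$ stays in a fixed ball. For stage 3 this follows from the bound on the backward flow of $W$. For the other stages it follows from Gronwall's inequality. Let $\Pi$ be the nearest-point projection onto that ball. Replace the field by $\psi_0(x)v(t,\Pi x,u)$, where $0\le\psi_0\le1$, $\psi_0=1$ on the ball, and $\psi_0$ falls to $0$ with a small constant slope. The trajectories ending in $[-1,2]^{q+1}$ are unchanged, and the Lipschitz constant rises by at most $\eta$. This proves (a). ∎

### C. Proofs of Theorems V.1 and V.2

We place infinitely many copies of Lemma VI.2 in one autonomous system. Choose $\eta\in(0,1/10)$ so small that

$$2l\eta^2\le M,\qquad\alpha_1:=(1+8\eta)\alpha^*<\alpha.$$

Write $x=(\xi,\tau)\in\mathbb R^{n-1}\times\mathbb R$.

*The clock.* Let $\psi:\mathbb R^n\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-3,3]^n$, and equal to $0$ outside $\mathcal X$. Set

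$$\dot\tau=\psi(x)\big(\min\{\max\{\tau,0\},\eta\}\big)^2.$$

For $0<\tau\le\eta$, the *clock reading* is $t(\tau)=1/\tau-1/\eta$. It decreases at unit rate wherever $\psi=1$.

*The blocks.* For each large integer $i$, put

$$\delta_i=\exp(-c_1e^{2(n-3)i}),\qquad a_i=c_2i^{-2}.$$

Since $q-1=n-3$, we can choose $c_1$ so that the bound in Lemma VI.2(c) is at most $1/2$ for $T=i$ and $\delta=\delta_i$.

For small $c_2$, there are disjoint balls of radii $Ca_i<1$ centered on the unit sphere of $\mathbb R^{n-1}$. In the $i$th ball, use orthogonal coordinates with unit of length $a_i$ and with the $z$-axis along the inner normal. Within this ball, the set $\{\|\xi\|\le1\}$ has the form $\{z\ge\varphi(y)\}$, with $\varphi$ as in the lemma.

Let $v_i$ be the field of the lemma with $T=i$ and $\delta=\delta_i$, transferred to these coordinates and driven by the first component of $u$. Let $t_i=i+C$ be its duration. Set

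$$\dot\xi=-\sum_iv_i(t(\tau),\xi,u)\quad\text{for }0<\tau\le\eta,$$

and $\dot\xi=0$ otherwise.

Block $i$ acts only where $\tau\ge c/i$. Its size and its Lipschitz constant in $t$ are at most $Ca_i$, which is at most $\eta\tau^2$ there if $c_2$ is small. Since $|t'(\tau)|=\tau^{-2}$, the sum is $\eta$-Lipschitz in $\tau$. Since the supports lie in disjoint balls, it is $(1+2\eta)$-Lipschitz in $\xi$. The clock field is $3\eta$-Lipschitz. The whole field $f_0$ is therefore $(1+6\eta)$-Lipschitz, and $\|\dot\xi\|\le\eta\dot\tau$. It follows that

$$f=\frac{l}{1+8\eta}\,f_0\in\mathcal S.$$

*The misclassified states.* Consider the states whose clock reading lies in $[t_i+1,t_i+2]$ and whose $\xi$ lies in the unit cube of block $i$. Such a state can reach the goal exactly when it can arrive at $\tau=\eta$ with $\|\xi\|\le1$. Reversing time, this means that $\xi$ belongs to the set $\Omega$ of the block. Once $\tau=\eta$, the remaining travel time is bounded by a constant.

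Let $Z_i$ consist of those states under consideration with $\xi\notin\Omega$. The corresponding interval of $\tau$ has length at least $ci^{-2}$. So Lemma VI.2(c) gives

$$\mu(Z_i)\ge ci^{-2n},\qquad T^*=\infty\text{ on }Z_i.\tag{7}$$

By Lemma VI.2(b), each $x\in Z_i$ is within $\delta_i$ of a state $x'$ that has the same $\tau$ and satisfies

$$T^*(x')\le(1+8\eta)\,i/l+C.\tag{8}$$

*Proof of Theorem V.1.* Take the least $i$ with $\delta_i\le1/k$. Then

$$i=\frac{\log\log k}{2(n-3)}+O(1).$$

By (8) and Lemma VI.1(1), $\tilde T_k\le\alpha_1\log\log k+C$ on $Z_i$. Together with (7), this proves the second assertion. It also gives

$$E_k\ge c(\log\log k)^{-2n}(\log k)^{-\alpha_1},$$

which proves the first. ∎

*Proof of Theorem V.2.* Take the least $i$ with $\delta_i\le N^{-3}$. Divide the interval of $\tau$ on which $t_i<t(\tau)<t_i+1$ into $4N$ equal open intervals $I$. Each has length $|I|\ge c/(Ni^2)$.

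Define $f_I$ as we defined $f$, after adding the term

$$\eta\,\psi(x)\operatorname{dist}(\tau,\mathbb R\setminus I)\,u$$

to $\dot\xi$ in $f_0$. This term is $2\eta$-Lipschitz and has norm at most $\eta\dot\tau$. Hence $f_I\in\mathcal S$.

While a trajectory from $Z_i$ crosses $I$, no block acts in the $i$th ball. The new term can displace $\xi$ by any vector of norm up to $\eta|I|^2/4$. For large $N$, this exceeds $N^{-3}\ge\delta_i$. Under $f_I$, every state in $Z_i$ therefore reaches the goal within the time in (8). Consequently,

$$\|\Theta^*_f-\Theta^*_{f_I}\|_{L^1}\ge c(\log\log N)^{-2n}(\log N)^{-\alpha_1}.\tag{9}$$

Run the algorithm on $f$. For some $I$, the probability that it queries a state with $\tau\in I$ is at most $1/4$. Using the same random choices, it then returns the same output on $f$ and $f_I$ with probability at least $3/4$. By the triangle inequality, one of the two expected errors is at least $3/8$ of (9). ∎

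### D. The volume of the sensitive states

Fix $\alpha>0$. For small $\delta>0$, put

$$L=\log(1/\delta),\quad\bar t=\alpha\log L,\quad s=L^{-\alpha},\quad A=e^{l\bar t},\quad K=A^2=L^{2l\alpha}.$$

Let $\mathcal Z_\delta$ be the set of $x\in\mathcal X$ that have a *witness*, that is, a point $x'$ with

$$\|x-x'\|\le\delta,\qquad T^*(x')\le\bar t,\qquad T^*(x)>T^*(x')+s.$$

The following lemma bounds the size of this set.

**Lemma VI.3.** Under Assumption IV.1 and either condition of Theorem V.3, $\mu(\mathcal Z_\delta)\le CL^{-\alpha}$ for all small $\delta$.

The proof occupies the rest of this subsection. Call $b$ *critical* if $T^*(b)\le\bar t$ and $T^*>T^*(b)+s$ somewhere in $b+A\delta\mathcal B$. Say that $p$ has *depth $\varrho$ below $b$* if $T^*\le T^*(b)+s/4$ on $p+\varrho\mathcal B$. We use three facts.

**(F1)** An optimal trajectory from a witness consists of critical states. Indeed, apply its control to $x$ as well. The two trajectories stay within $A\delta$ of each other, and $T^*$ cannot decrease faster than at unit rate.

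**(F2)** A point of depth $\varrho$ below $b$ is at distance at least $\varrho-A\delta$ from every critical $b'$ with $|T^*(b')-T^*(b)|\le s/4$. This follows from the definitions.

**(F3)** Suppose $T^*(a)\le\bar t$, and let $r_{\rm g}$ be the radius of the goal. There is a continuous curve $p(\sigma)$, $0\le\sigma\le r_{\rm g}$, such that

$$\|p(\sigma)-a\|\le A\sigma,\qquad T^*\le T^*(a)\ \text{ on }p(\sigma)+(\sigma/A)\mathcal B.$$

To construct it, move the endpoint of an optimal trajectory from $a$ a fraction $\sigma/r_{\rm g}$ of the way to the center of the goal. The ball of radius $\sigma$ about the new point lies in the goal. Pull it back by the flow of the optimal control, which is $A$-bi-Lipschitz. If $a$ is in the goal, $A$ may be replaced by $1$.

The following claim is the usual porosity estimate.

**Claim VI.2.** Let $Y\subset\mathbb R^d$ be bounded and let $K'\ge1$. Suppose that, for all $b\in Y$ and $\varrho\in[\varrho',\varrho'']$, the ball $b+7\varrho\mathcal B$ contains a set of measure $\beta\varrho^d$ at distance greater than $\varrho/K'$ from $Y$. Then

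$$\mu(Y+\varrho'\mathcal B)\le\mu(Y+7\varrho''\mathcal B)\exp\Big(-c\beta\Big\lfloor\frac{\log(\varrho''/\varrho')}{\log(7K')}\Big\rfloor\Big).$$

*Proof.* Take a maximal disjoint family of balls $b+7\varrho\mathcal B$ with $b\in Y$. Their triples cover $Y+7\varrho\mathcal B$. Removing the given set from each ball yields

$$\mu(Y+(\varrho/K')\mathcal B)\le(1-c\beta)\,\mu(Y+7\varrho\mathcal B).$$

Iterate this with $\varrho=\varrho''(7K')^{-i}$. ∎

*Proof of Lemma VI.3 under condition 1.* Split the critical states in $\mathcal X+\mathcal B$ into $L^C$ sets $Y$, on each of which $T^*$ varies by at most $s/4$. Take $b\in Y$ and $\delta^{1/2}\le\varrho\le\delta^{1/4}$, and use (F3) with $a=b$.

By (F2), $p(3A\varrho)$ is at least $2\varrho$ from $b$. The curve therefore has points at all distances in $[\varrho,2\varrho]$ from $b$, and these points have depth $\varrho/K$. Choose at least $K$ of them, at distances spaced by $\varrho/K$. The balls of radius $\varrho/(4K)$ about them are disjoint, and by (F2) they are farther than $\varrho/(2K)$ from $Y$.

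Claim VI.2 applies with $\beta=cK^{1-n}$ and gives

$$\mu(Y+\delta\mathcal B)\le C\exp(-cK^{1-n}L/\log L)\le\exp(-L^c).$$

Witnesses are critical, so summing over the sets $Y$ proves the lemma. ∎

From now on assume condition 2. We gain one power of $K$ by working on cross-sections of the motion. We gain a second by showing that critical trajectories either have room to steer in two different directions or depend on their endpoints in a Lipschitz way.

*Charts.* Let $m(x)=\max_u\|f(x,u)\|$, and fix a small constant $\Delta>0$. Suppose $m_0=m(x_0)>0$. Use orthogonal coordinates $(y,\tau)$ centered at $x_0$, with the $\tau$-axis along the shortest vector of $f(x_0,\mathcal U)$. Write $f=(f_y,f_\tau)$, and call $\tau$ the *level*.

The *chart* at $x_0$ is the ball of radius $5\Delta m_0$. By convexity and Assumption IV.2, $f_\tau\ge\nu m_0$ at $x_0$. So for small $\Delta$, on the whole chart,

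$$f_\tau\ge\nu m_0/2,\qquad\|f\|\le2m_0.$$

The *core* is the concentric ball of radius $\ell=\nu\Delta m_0/8$. A trajectory starting in the core reaches level $\ell$ within time $\Delta/2$. For time $2\Delta$ it remains at least $\Delta m_0/2$ inside the chart.

Within a chart, trajectories solve

$$\frac{dy}{d\tau}=g(y,\tau,u):=\frac{f_y}{f_\tau},\qquad\frac{dt}{d\tau}=\frac1{f_\tau}.$$

The slope $g$ is bounded by $4/\nu$ and has Lipschitz constant $l'=C/m_0$. Put $\theta=1/100$, and take $\Delta$ so small that $e^{5\Delta m_0l'}\le1+\theta$ and $e^{3l\Delta}\le2$.

By (A3), a convex combination of slopes is the slope of an admissible velocity. Its value of $dt/d\tau$ is the same convex combination of the individual values.

*Arcs.* Fix a chart $Q_0$ and a level in it. Consider all optimal trajectories that consist of critical states and start at a point $b_0\in\mathcal X+\mathcal B$ which lies on this level, in the core, and at least $s$ from the goal.

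Along such a trajectory $|dm/dt|\le lm$, so $m$ changes by a factor of at most $A$. The trajectory covers distance $s$ within time $\bar t$, so $m\ge s/(A\bar t)\ge L^{-C}$ throughout. Hence a fixed list of $L^C$ cores covers all these trajectories.

For a trajectory of duration $t$, put $J=\max\{0,\lfloor t/\Delta\rfloor-1\}$. For $1\le j\le J$, choose a listed chart $Q_j$ whose core contains the state at time $j\Delta$. Let $b_j$ be the next point of the trajectory on level $\ell$ of that chart. Let $b_{J+1}$ be the endpoint.

*Arc $j$* is the piece from $b_j$ to $b_{j+1}$. It lies in $Q_j$ and lasts at least $\min\{\Delta/2,s/M\}$. Its range of levels therefore has length at least $L^{-C}$.

*Color and spread.* Let an arc have control $u(\tau)$. Any measurable control $u'(\tau)$ defines a *deflection*

$$w=g(\cdot,u)-g(\cdot,u'),$$

evaluated along the arc. Setting a deflection to zero on a measurable set gives another deflection.

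Fix a finite $\theta$-net of the unit sphere of $\mathbb R^{n-1}$. The *weight* of a net vector $e$ is the supremum of $\int\|w\|\,d\tau$ over deflections that satisfy $\big\|w-\|w\|e\big\|\le\theta\|w\|$ everywhere. The *color* of the arc is a net vector $e$ of largest weight. Its *spread* is the largest weight of a net vector $e'$ with $e'\cdot e\le1/2$.

**Claim VI.3.** Suppose two arcs lie in the same chart, start on the same level, have the same color, and have spreads at most $r$. If they start at $b,\tilde b$ and end at $a,\tilde a$, then

$$\|b-\tilde b\|\le C(\|a-\tilde a\|+r).$$

*Proof.* Let $e$ be the color. Split any deflection $w$ according to the net vector $e'$ nearest to its direction. Where $e'\cdot e>1/2$, we have $\|w\|\le3e\cdot w$. Each other part has integral norm at most $r$. So on every interval of levels,

$$\int\|w\|\le3\int e\cdot w+Cr.\tag{10}$$

Write the arcs as $y,\tilde y$, with controls $u,\tilde u$. On their common levels, use each control to deflect the other arc:

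$$w=g(y,\tau,u)-g(y,\tau,\tilde u),\qquad\tilde w=g(\tilde y,\tau,\tilde u)-g(\tilde y,\tau,u).$$

Then $\|w+\tilde w\|\le2l'\|y-\tilde y\|$. Adding (10) for the two arcs gives

$$\int\|w\|\le6l'\int\|y-\tilde y\|+Cr.$$

Also $\|(y-\tilde y)'\|\le\|w\|+l'\|y-\tilde y\|$. At the last common level, $\|y-\tilde y\|\le C\|a-\tilde a\|$, because slopes are bounded. Gronwall's inequality, applied backward from that level, proves the claim. ∎

**Claim VI.4.** Let $r\le\delta^{1/4}$. Suppose an arc starting at $b$ has spread at least $r$ or is the last arc of its trajectory. Let $\delta^{1/2}\le\varrho\le rL^{-C_1}$, where $C_1$ is a sufficiently large constant. Then, on the level of $b$, the ball $b+7\varrho\mathcal B$ contains a set of $(n-1)$-dimensional measure $cK^{3-n}\varrho^{n-1}$ whose points have depth $c\varrho/K$ below $b$.

*Proof.* Let $a$ be the end of the arc, and take $p(\sigma)$ from (F3). Extend the arc and its control $u$ slightly beyond $a$ by a constant control.

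Suppose first that the spread is at least $r$. There are net vectors $e_+,e_-$ with $e_+\cdot e_-\le1/2$, and controls $u_\pm$ whose deflections $w_\pm$ have directions within $\theta$ of $e_\pm$ and satisfy $\int\|w_\pm\|=r/2$. Let $u_\pm=u$ beyond $a$. For real $z$, consider the slope field

$$g_z=\Big(1-\frac{2|z|}r\Big)g(\cdot,u)+\frac{2|z|}r\,g(\cdot,u_\pm),$$

where the sign is that of $z$. Follow it backward from $p(\sigma)$ to the level of $b$, and call the resulting point $\Gamma(\sigma,z)$.

We use only $0\le\sigma\le14A\varrho$ and $|z|\le CK\varrho$. For large $C_1$, the field $g_z$ is then a convex combination of slopes. By Gronwall's inequality, these solutions stay within $C(A\sigma+|z|)\le CK\varrho$ of the arc. So $\Gamma$ is well defined and continuous, and

$$\|\Gamma(\sigma,0)-b\|\le CA\sigma.\tag{11}$$

Their travel times differ from that of the arc by at most $CK\varrho(1/r+1/m_0)\le s/4$. Since the arc is optimal, (F3) gives

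$$\Gamma(\sigma,z)\text{ has depth }\sigma/(2A)\text{ below }b.\tag{12}$$

Along any of these solutions, $g(\cdot,u)-g(\cdot,u_\pm)$ differs from $w_\pm$ by at most $CK\varrho\le\theta r/2$ in integral norm. This bound includes any levels of the arc that the solution omits. Subtract the equations for two parameters $z,z'$ of the same sign and integrate backward. We obtain

$$\big\|\Gamma(\sigma,z)-\Gamma(\sigma,z')-(|z|-|z'|)e_\pm\big\|\le4\theta|z-z'|.\tag{13}$$

Let $\hat e=(e_+-e_-)/\|e_+-e_-\|$. Then $\hat e\cdot e_+=-\hat e\cdot e_-\ge1/2$. By (13), $\hat e\cdot\Gamma(\sigma,z)$ increases in $z$ at rate at least $1/3$.

For each $h\in[0,\varrho]$, there is thus a unique $z=z(\sigma,h)$ with $\hat e\cdot(\Gamma(\sigma,z)-b)=h$. It is continuous in $\sigma$ and satisfies $|z|\le3(h+CA\sigma)$. Call the corresponding point $\Gamma_h(\sigma)$. By (11) and (13),

$$\|\Gamma_h(\sigma)-b\|\le4\varrho+CA\sigma.\tag{14}$$

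On the other hand, $b$ is critical. So (12) and (F2) give $\|\Gamma_h(14A\varrho)-b\|\ge6\varrho$.

For every $h'\in[5\varrho,6\varrho]$, the curve $\Gamma_h$ therefore has a point at distance $h'$ from $b$. By (14), its parameter satisfies $\sigma\ge c\varrho/A$. By (12), it has depth $c\varrho/K$.

Choose $(h,h')$ on a grid of spacing $\varrho/K$. This gives at least $K^2$ such points, at mutual distances at least $\varrho/K$. Discs about them, with radius a small multiple of $\varrho/K$, have total measure $cK^{3-n}\varrho^{n-1}$, as required.

For a last arc, $a$ lies in the goal. Using only the original control, (11) and (12) hold with $A$ replaced by $1$. Taking $\sigma=c\varrho$ gives a single point of depth $c\varrho$ within $\varrho$ of $b$. A disc about it suffices, since $K^{3-n}\le1$. ∎

*Proof of Lemma VI.3 under condition 2.* Put $\bar J=\lceil\bar t/\Delta\rceil$ and

$$\varrho_j=\delta^{\frac12-\frac{j}{4(\bar J+1)}},\qquad0\le j\le\bar J+1.$$

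These scales increase from $\delta^{1/2}$ to $\delta^{1/4}$, and $\log(\varrho_{j+1}/\varrho_j)\ge cL/\log L$.

For each trajectory, let $i$ be the first index such that arc $i$ has spread at least $\varrho_{i+1}$ or is the last arc. Classify the trajectories by:

- the index $i$;
- the charts $Q_1,\dots,Q_i$;
- the colors of arcs $0,\dots,i-1$;
- the interval containing $T^*(b_i)$ in a partition into intervals of length $s/4$.

There are at most $\exp(C\log^2L)$ classes.

Within one class, the points $b_i$ form a bounded set $Y$ in one hyperplane. By Claim VI.4 and (F2), Claim VI.2 applies to $Y$ on $[\varrho_i,\varrho_{i+1}L^{-C_1}]$, with $\beta=cK^{3-n}$ and $K'=CK$. The $\varrho_i$-neighborhood of $Y$ in the hyperplane thus has measure at most

$$C\exp(-cK^{3-n}L/\log^2L)\le\exp(-L^c).$$

Here we used $2(n-3)l\alpha<1$. Hence $Y$ is covered by $C\varrho_i^{1-n}\exp(-L^c)$ balls of radius $2\varrho_i$.

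All earlier arcs have spread at most $\varrho_i$. Applying Claim VI.3 to each of them shows that the points $b_0$ are covered by the same number of balls, of radius $C^{\bar J}\varrho_i\le L^C\varrho_i$.

Now sum over the classes. Since $\exp(-L^c)$ dominates the factors $L^C$ and $\exp(C\log^2L)$, the $C\delta$-neighborhood of all the starting points $b_0$ has $(n-1)$-dimensional measure at most $\exp(-L^c)$, with a smaller $c$. This bound is uniform in $Q_0$ and in the starting level.

It remains to integrate over levels. Points of $\mathcal Z_\delta$ lie outside the goal, so those within $2s$ of it have measure at most $Cs$. At every other point of $\mathcal Z_\delta$ we have $m\ge L^{-C}$, by the speed estimate applied to its witness. Cover these points by $L^C$ cores, each shrunk by one half.

Suppose $x\in\mathcal Z_\delta$ is such a point, on level $\tau$ of a shrunken core. An optimal trajectory from its witness crosses level $\tau+\delta$ within $C\delta$ of $x$. By (F1), the crossing point is one of the starting points $b_0$ considered above. Each slice therefore has measure at most $\exp(-L^c)$. Fubini's theorem gives

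$$\mu(\mathcal Z_\delta)\le Cs+L^C\exp(-L^c)\le CL^{-\alpha}.\qquad∎$$

### E. Proofs of Theorem V.3 and Corollary V.1

*Proof of Theorem V.3.* Use the notation of the preceding subsection with $\delta=k^{-a/2}$. Let $x\in\mathcal X\setminus\mathcal Z_\delta$. There are two cases.

- If $\tilde T_k(x)>\bar t-1$, then Lemma VI.1(1) with $x'=x$ gives $T^*(x)>\bar t-1$. The transformed values differ by at most $e^{1-\bar t}=eL^{-\alpha}$.
- Otherwise, Lemma VI.1(2) supplies a point $x'$ with $T^*(x')\le\bar t$, and this point is not a witness. So $T^*(x)\le\tilde T_k(x)+\delta+s$. Lemma VI.1(1) gives $\tilde T_k(x)\le T^*(x)$. The transformed values differ by at most $\delta+s$.

On $\mathcal Z_\delta$ they differ by at most $1$. By Lemma VI.3, $E_k\le C(\log k)^{-\alpha}$. Applying this bound with a slightly larger $\alpha$ removes the constant. ∎

*Proof of Corollary V.1.* The lower bound is Theorem V.2. For the upper bound, fix polynomial resolutions and one sample sequence with the covering property (15) of the appendix. The algorithm evaluates $f(x,\cdot)$ only at its samples. With this sequence fixed, all constants and thresholds in the proof of Theorem V.3 are uniform over $\mathcal S$. ∎

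## VII. Discussion

The construction explains the form of the exponent. An $l$-Lipschitz flow can lengthen a tube at rate $l$ while narrowing it at rate $l$, which gives relative width $e^{-2lT}$. The reachable set is thick in three directions: along the motion, along the control, and along the tubes. Each scale therefore fills only a fraction $e^{-2(n-3)lT}$ of the volume, and the set can branch through about $e^{2(n-3)lT}$ scales while leaving half of a cube empty. With $k$ samples one resolves only $O(\log k)$ scales. The Kruzhkov transform gives the unresolved states the weight $e^{-T}$.

Theorem V.1 also quantifies the exceptional set in [1]. On our example, obtaining pointwise error below $(\log k)^{-\alpha}$ requires discarding a set of measure at least $c(\log\log k)^{-2n}$. On that set the planner reports a finite travel time although the goal is unreachable.

These are worst-case statements. Our system is Lipschitz but not smooth, and the results do not predict slow convergence for the vehicle models simulated in [1].

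## VIII. Conclusions and Future Work

In dimension $n\ge4$, the convergence guarantee of iPolicy cannot be strengthened to a polynomial $L^1$ rate, even without obstacles. For obstacle-free systems with a ball as the goal, no active state constraints and bounded speed ratio, the optimal logarithmic exponent is $1/(2(n-3)l)$. With polynomial resolutions, iPolicy attains it.

Two questions remain open. Without Assumption IV.2, we have located the optimal exponent only between $1/(2(n-1)l)$ and $1/(2(n-3)l)$. In dimension three with bounded speed ratio, Theorem V.3 gives decay faster than every power of $1/\log k$, but we have not determined the rate.

## Appendix: Proof of Lemma VI.1

The comparison of graph paths with trajectories follows the consistency argument of [2]. We keep track of the errors and of the asynchronous updates.

*Covering.* Choose $(\mu(\mathcal X)/\mu(\mathcal B))^{1/n}<B_1<B_2<B$, and put $r_k=(\log k/k)^{1/n}$. For large $k$, a ball of radius $B_1r_k$ centered in $\mathcal X$ lies in each of the first $k$ sampling regions. The volumes of these regions tend to $\mu(\mathcal X)$. So the ball contains no sample with probability at most $k^{-1-c}$.

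A union bound over a $(B_2-B_1)r_k$-net with $O(k)$ points shows that $V_k$ is $B_2r_k$-dense in $\mathcal X$, except with probability $O(k^{-c})$. Apply the Borel–Cantelli lemma along a geometric sequence with ratio close to $1$, and use that $V_k$ increases. Almost surely, for all large $k$,

$$V_{k-1}\text{ is }(d_k-1/k)\text{-dense in }\mathcal X.\tag{15}$$

The rest of the proof is deterministic. We have $\epsilon_k>d_k\ge ck^{-1/n}$. Every value read in a large iteration $j$, apart from the initial value $\infty$ of the newest sample, was produced in one of the iterations $j-P-1,\dots,j$.

*Part 1.* We prove the following statement by induction on $i$. Suppose $x'\in\mathcal X$, $T^*(x')\le i\epsilon_k$ and $k/2+i(P+1)\le j\le k$. Then every value produced by an update in iteration $j$, at a sample $y$ within $d_j$ of $x'$, is at most $T^*(x')$.

If $y\in\mathcal G_j$, its value is $0$. This covers the case $T^*(x')\le\epsilon_j$, and in particular $i=0$.

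Otherwise, follow an optimal trajectory from $x'$ for time $\epsilon_j$, to a point $x''\in\mathcal X$. By (15), some $y'\in V_{j-1}$ is within $d_j$ of $x''$. Convexity and the Lipschitz bound give

$$x''-x'\in\epsilon_jf(y,\mathcal U)+l\epsilon_j(d_j+M\epsilon_j)\mathcal B.$$

Hence $y'\in F_j(y)$. The value read at $y'$ was produced in an iteration $j'\ge j-P-1$ with $d_{j'}\ge d_j$. By induction, it is at most $T^*(x'')=T^*(x')-\epsilon_j$. This proves the statement.

Take $i=\lceil(\log k)/\epsilon_k\rceil$, which is $o(k)$. Apply the statement to the stored value of a sample within $d_k-1/k$ of $x'$. This sample is within $d_k$ of $x$, so $\tilde T_k(x)\le T^*(x')$.

*Part 2.* Trace the value $t=\tilde T_k(x)$ back through the minimizers that produced it. While the iteration index is at least $k/2$, each step lowers the value by at least $\epsilon_k/2$ and the index by at most $P+1$. Since $t/\epsilon_k=o(k)$, the trace ends in some $\mathcal G_j$ with $j\ge k/2$.

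We obtain samples $y_0,\dots,y_R$ with $\|y_0-x\|\le d_k$, $\operatorname{dist}(y_R,\mathcal X_{\rm goal})\le Ck^{-a}$ and

$$y_{i+1}=y_i+\epsilon_{j_i}f(y_i,u_i)+e_i,\qquad\|e_i\|\le\rho_{j_i}\le Ck^{-a}\epsilon_{j_i}.$$

Their total duration is $t'=\sum_i\epsilon_{j_i}\le t(1+Ck^{-a})$.

Apply the piecewise constant controls $u_i$ backward from the goal point nearest to $y_R$. This gives a point $x'$ with $T^*(x')\le t'$. By Gronwall's inequality,

$$\|x-x'\|\le Ck^{-a}(1+t')e^{lt'}.$$

Since $t\le\alpha\log\log k$, both this bound and $t'-t$ are at most $k^{-a/2}$ for large $k$. ∎
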